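\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\lk}{lk}

\title{Finite Kripke Models as Triangulations\\ of a Prescribed Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault, Ledent and Rajsbaum showed that local proper Kripke models for $n+1$
agents are equivalent to labeled chromatic complexes of dimension $n$. These
complexes can be arbitrarily singular. For finite local models and at least four
agents, we study how far their topology can be improved, or prescribed, within a
bisimulation class. Every such model is bisimilar to a union of closed manifolds
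that meet only at vertices. One connected manifold suffices exactly when the
minimal model and its vertex stars are connected through faces of codimension
one. When the minimal model is link-connected, it can be realized on a
\emph{given} closed connected PL $n$-manifold if and only if some map from that
manifold to the model has an image of finite index on fundamental groups. This
criterion fails for three agents, and it fails if distributed knowledge among
$\lfloor (n+1)/2\rfloor$ agents must be preserved.
\end{abstract}

\section{Introduction}

A Kripke model for $n+1$ agents can be drawn as a space, with an $n$-simplex for
each state and a vertex for each point of view of an agent. The main theorem of
Goubault, Ledent and Rajsbaum~\cite{GLR} makes this an equivalence of categories
between local proper Kripke models and \emph{simplicial models}. It gives no
control over the space obtained. Binary inputs produce a sphere, but three input
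values already produce a complex that branches along every face of codimension
one.

Formulas built from individual and common knowledge do not distinguish bisimilar
models. So let us say that a space \emph{carries} a Kripke model if one of its
triangulations can be colored and labeled to give a bisimilar simplicial model.
Our goal is a representation theorem in which the space is a manifold, chosen in
advance. Bisimilarity has to replace isomorphism here, since the equivalence
determines the complex up to isomorphism.

We obtain such a theorem for finite local models and $n\geq 3$
(Theorem~\ref{thm:main}). Every model is carried by a union of closed manifolds,
any two of which meet in at most one vertex. A connectivity condition on the
minimal bisimilar model decides whether a single manifold is enough. If the
minimal model is link-connected, a condition familiar from distributed
computing, then a closed connected PL $n$-manifold carries it exactly when there
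is a continuous map from the manifold to the model whose image on fundamental
groups has finite index. Moreover, every such map is homotopic to a simplicial
map that is a bisimulation (Theorem~\ref{thm:maps}). As applications, we
determine when one manifold carries all the models that another does, and we
show that the usual wait-free protocol models are carried by every compact pure
$n$-dimensional polyhedron.

The difficulty is that \emph{every} vertex of the triangulation must consider
possible all the states that its image does. It is easy to repair one vertex by
adding simplices around it, but the vertices added then need repair in turn.
Subdividing only makes matters worse. We first build a structure inside the
manifold that can duplicate its own vertices indefinitely, producing only
vertices that need no repair. We then move one end of this structure through the
manifold, and merge each defective vertex with a duplicate.

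\paragraph*{Related work.}
The equivalence of~\cite{GLR} has been extended to impure
complexes~\cite{KB4} and to semi-simplicial sets~\cite{GKLR}. Those results
enlarge the class of spaces, whereas we restrict it. In~\cite{GKLR},
semi-simplicial models are also shown to be bisimilar to simplicial ones, by an
infinite unraveling. Bisimulations of simplicial models, their relation to
covering spaces, and truth on manifolds are discussed in~\cite{survey}.

The closest topological results are due to Smale~\cite{Smale} and
Walsh~\cite{Walsh1,Walsh2}: a map from a compact connected PL manifold of
dimension at least three to a compact connected polyhedron is homotopic to an
open surjection exactly when its image on fundamental groups has finite index.
Theorem~\ref{thm:maps} is a finite chromatic counterpart, and its necessity half
is the same covering argument. Walsh's maps need not be simplicial, and we do not
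use his theorem. Our moves are related to the cross-flips of Izmestiev, Klee and
Novik~\cite{IKN} and to dipole cancellation~\cite{FG}. We also borrow Stallings's
folding argument~\cite{Stallings}, and the idea of extending the star of a vertex
along a chain of simplices, which appears in Walkup's work on neighborly
triangulations~\cite{Walkup}.

\section{Simplicial models up to bisimulation}

\paragraph{Kripke models and simplicial models.}
Fix a set $A$ of $n+1$ agents, and disjoint countably infinite sets
$\mathit{AP}_a$ of atoms, for $a\in A$. Models and complexes are finite and
non-empty unless stated otherwise. A Kripke model has an equivalence relation
$\sim_a$ for each agent. It is \emph{local} if states related by $\sim_a$ agree
on $\mathit{AP}_a$, and \emph{proper} if no two distinct states are related by
all the $\sim_a$.

A \emph{chromatic complex} is a pure $n$-dimensional simplicial complex whose
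vertices are colored by $A$, with distinct colors in each facet. A
\emph{chromatic map} is a simplicial map preserving colors. A \emph{simplicial
model} also labels each vertex of color $a$ by a subset of $\mathit{AP}_a$.

\begin{theorem}[{\cite[Theorem 2]{GLR}}]\label{thm:GLR}
Take the facets of a simplicial model as states, and relate two of them by
$\sim_a$ when they have the same vertex of color $a$. This is an equivalence
between simplicial models, with label-preserving chromatic maps, and local proper
Kripke models, with maps preserving the relations and the valuation.
\end{theorem}

\paragraph{Bounded maps.}
Two models are \emph{bisimilar} if some bisimulation relates every state of each
to a state of the other. Let $f:S\to N$ be a chromatic map. We say that a face of
$S$ lies \emph{over} its image.

\begin{definition}
A vertex $v$ of $S$ is \emph{rich} if every facet of $N$ containing $f(v)$ is the
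image of a facet containing $v$. Otherwise it is \emph{poor}. The map $f$ is
\emph{bounded} if all vertices are rich.
\end{definition}

Richness is the back condition of bisimulation. Thus, if $N$ is a model and $f$
is bounded and surjective, pulling back the labels makes $S$ bisimilar to $N$.
Conversely, let $\overline M$ be the quotient of a local Kripke model $M$ by its
largest bisimulation. It is local. It is also proper, since in a local model two
states related by all the $\sim_a$ are bisimilar. By Theorem~\ref{thm:GLR}, this
\emph{minimal model} is a simplicial model, and every simplicial model bisimilar
to $M$ has a surjective bounded map to $\overline M$.

\paragraph{Galleries and links.}
A \emph{ridge} is a face with $n$ vertices, and an \emph{axis} is a face with
$n-1$ vertices. Two facets are \emph{adjacent} if they share a ridge. A
\emph{gallery} is a sequence of facets in which consecutive terms are equal or
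adjacent. We call $N$ \emph{well connected} if $N$ and the star of each vertex
are gallery-connected. Following Tits~\cite{Tits}, let $\pi(N)$ be the
fundamental group of the adjacency graph of the facets, modulo the closed
galleries whose facets all contain a common axis. Chromatic maps induce
homomorphisms of these groups.

We call $N$ \emph{link-connected} if it is connected and the link of each face
with $k$ vertices, $1\leq k\leq n$, is $(n-k-1)$-connected; compare~\cite{HS}. A
\emph{manifold} means a closed connected PL $n$-manifold, and its triangulations
are PL. They are link-connected. We use standard facts on PL balls and regular
neighborhoods from~\cite{RS}.

\begin{lemma}\label{lem:pi}
If $n\geq3$ and $N$ is link-connected, then $N$ is well connected and
$\pi(N)=\pi_1(|N|)$.
\end{lemma}
\begin{proof}
Build the barycentric subdivision from the incidence graph of facets and ridges,
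adding the other faces by increasing codimension. Adding $\tau$ attaches a cone
over $\lk(\tau)$. This link is connected for an axis, and simply connected for a
smaller face. Hence the incidence graph is connected, and only the axes
contribute relations to $\pi_1$. The same connectivity argument applies in each
vertex link.
\end{proof}

\begin{example}\label{ex:input}
In the \emph{input model} $\mathcal I_q$, each agent holds one of $q$ values and
all combinations occur. It is the join of $n+1$ sets of $q$ points, so for
$n\geq2$ it is link-connected and simply connected. It is minimal, and every
ridge lies in $q$ facets.
\end{example}

\section{Modifying a chromatic triangulation}\label{sec:moves}

In this section and the next, $n\geq3$, the complex $N$ is well connected, $S$ is
a chromatic triangulation of a manifold $X$, and $f:S\to N$ is a chromatic map.
We assume that $f$ is \emph{ample}, meaning that $\pi(S)\to\pi(N)$ is onto. A set
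of facets is \emph{ample} if it is gallery-connected and the images of its closed
galleries generate $\pi(N)$. We write unions of disjoint faces by juxtaposition.

\subsection{Basic moves}

A \emph{move} replaces an $n$-ball of $S$ by a chromatic ball with the same
boundary, both balls being mapped into the closed star of one vertex of $N$. It
preserves the PL type of $X$ and the homotopy class of $f$. It also preserves
ampleness, because $\pi(S)=\pi_1(X)$ is generated by closed galleries outside the
ball. To \emph{modify} $S$ is to perform finitely many moves. We keep the names
$S$ and $f$ afterwards.

For a face $\tau$, let $\tau'$ consist of a new copy $v'$ of each $v\in\tau$,
with the same color and image. Let $O(\tau,\tau')$ be the sphere obtained by
joining the pairs $\{v,v'\}$, and let $\tau^+$ be the ball left when its facet
$\tau$ is removed. We use three kinds of modification repeatedly.
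\begin{itemize}
\item To \emph{subdivide} a face $\tau$ with at least two vertices, replace
$\tau*\lk(\tau)$ by $\tau^+*\lk(\tau)$. An edge $uv$ becomes the path
$u,v',u',v$.
\item Let $\Sigma$ be a chromatic sphere mapped into a vertex star of $N$, with a
chosen facet over $f(\sigma)$. To \emph{graft} it onto the facet $\sigma$,
subdivide $\sigma$ and take the connected sum along $\sigma'$ and the chosen
facet.
\item Suppose that two vertices $u_1,u_2$ have the same image, and that their
closed stars meet in an $(n-1)$-ball $B$. To \emph{fold} them, remove the facets
of $u_1*B$ and $u_2*B$ and identify $u_1$ with $u_2$. The union of the two stars
is a ball, and it is replaced by the cone on its boundary.
\end{itemize}

\begin{lemma}[isolation]\label{lem:iso}
For every subcomplex $Z$, one can subdivide faces outside $Z$ so that:
\begin{enumerate}
\item[(I1)] $Z$ is full, that is, it contains every face whose vertices it
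contains.
\item[(I2)] If a non-empty face $\lambda$ is disjoint from $Z$, the vertices of
$Z$ in $\lk(\lambda)$ form a face of $\lk(\lambda)$, possibly empty.
\item[(I3)] If a facet $\sigma\notin Z$ contains a vertex $z$ of $Z$, the other
facet containing $\sigma\setminus z$ lies in the same old facet, and its
remaining vertex is not in $Z$. We call passing to it \emph{dropping} $z$.
\item[(I4)] Inside an old facet not in $Z$, the facets disjoint from $Z$ form a
non-empty gallery-connected set, its \emph{core}. If two old facets share a ridge
not in $Z$, their cores contain adjacent facets.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{round} subdivides all faces outside $Z$ with at least two vertices, by
decreasing dimension. Write $v^\tau$ for the copy of $v$ created in $\tau$. The
facets obtained inside $\sigma\notin Z$ correspond to chains
$\sigma=\tau_0\supsetneq\dots\supsetneq\tau_k$ in which only $\tau_k$ is not
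subdivided. Thus $\tau_k$ is in $Z$, a vertex, or empty. The facet consists of
$\tau_k$ and the vertices $v^{\tau_i}$ for $v\in\tau_i\setminus\tau_{i+1}$. One
round gives (I1). We perform two, and apply this description to the second.

For (I3), replace $\tau_k$ by $\tau_k\setminus z$. For (I2), suppose first that
$\lambda$ contains a vertex older than the second round. Then $\tau_k$ is that
vertex in every facet containing $\lambda$, so the link misses $Z$. Otherwise let
$\tau$ be the smallest superscript in $\lambda$. Let $\alpha$ consist of the
vertices of $\tau$ that are in $Z$ and whose colors do not occur in $\lambda$.
Every vertex of $Z$ in the link belongs to $\alpha$. By fullness, a chain can end
with $\tau\supsetneq\alpha$, so $\alpha$ is in the link.

For (I4), let $C$ be spanned, after the first round, by the vertices of the old
facet $\sigma$ that are outside $Z$. It is a deformation retract of the connected
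set $|\sigma|\setminus|Z|$. The final facets in $\sigma$ that meet $|C|$ are
therefore gallery-connected. They miss $Z$, since their chains have a non-empty
term in $C$. Any other facet of the core has $\tau_k=\emptyset$. By fullness
$\tau_{k-1}$ contains a vertex $w$ of $C$, and the facet is adjacent to the one
with $\tau_k=\{w\}$. Finally, an old ridge outside $Z$ is subdivided twice, and
its innermost ridge lies in a core on each side.
\end{proof}

Suppose that $Z$ collapses to a graph. As $n\geq3$, the space $X\setminus|Z|$ is
connected and its fundamental group maps onto $\pi_1(X)$. By (I4), \emph{after
isolating such a $Z$, the facets disjoint from $Z$ form an ample set}.

\subsection{Connecting facets and identifying edges}

\begin{lemma}\label{lem:regions}
Let $\mathcal A$ be an ample set. One can modify $S$ inside the facets of
$\mathcal A$ and the ridges between them so that, for each facet $F$ of $N$, the
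resulting facets over $F$ form a non-empty gallery-connected set. A new facet
containing an old vertex has the same image as the old facet in which it lies.
\end{lemma}
\begin{proof}
Consider a closed gallery around an axis $\kappa$ of $N$. After repeating some
terms, it is a map from an even cycle $C$ to $\lk(\kappa)$. It is thus realized
in the sphere $C*O(\kappa,\kappa')$. This includes the galleries $F,F',F$. By
successive grafts we can therefore reach every facet of $N$, and realize any loop
that follows a gallery, turns around an axis, and returns the same way. The
fundamental group of the adjacency graph of $N$ is finitely generated. So after
finitely many grafts, the closed galleries of $\mathcal A$ generate that whole
group.

A \emph{region} is a gallery component of the facets of $\mathcal A$ over one
facet of $N$. The adjacency graph of the regions maps to the adjacency graph of
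$N$, surjectively on $\pi_1$. If this map is locally injective, it is
injective~\cite{Stallings}, and we are done. Otherwise a region $R$ over $F$ has
two neighbors $R_1,R_2$ over the same facet $F'$. We merge them without splitting
or creating a region, and without losing adjacencies. Induction on the number of
regions then finishes the proof.

Let $b$ be the color in which $F$ and $F'$ differ. Take a gallery of distinct
facets $\sigma_0,\dots,\sigma_{k+1}$ from $R_1$ to $R_2$, with
$\sigma_1,\dots,\sigma_k$ in $R$. Let $Y$ consist of all faces except these
facets and the ridges crossed. First isolate $Y$, and choose an edge path $P$
through the cores, from that of $\sigma_0$ to that of $\sigma_{k+1}$. Second,
isolate $Y\cup P$, and let $Q$ be generated by the facets meeting $P$. It is
gallery-connected, and disjoint from $Y$ by (I1). Third, isolate $Y\cup Q$.

Now send every $b$-colored vertex of $Q$ to the $b$-colored vertex of $F'$. Their
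stars lie over $F$ or $F'$, so these changes are moves. The stars form a
gallery-connected set over $F'$ joining $R_1$ to $R_2$. No facet meeting $Y$
changes its image.

A facet in $\sigma_1,\dots,\sigma_k$ that stays over $F$ has its $b$-colored
vertex outside $Q$. Dropping vertices leads from it, through such facets, to the
core of a second-stage facet missing $P$. The second-stage facets in
$\sigma_1,\dots,\sigma_k$ that miss $P$ are connected by galleries crossing no
ridge of $Y$, by (I3) and (I4), because $P$ contains no ridge. Their cores are
then connected by (I4). Hence what remains of $R$ is one region.
\end{proof}

\begin{lemma}\label{lem:join}
Let $Z$ be a subcomplex that collapses to a graph. Let $e,\bar e$ be edges of $Z$
with the same image, such that no path of length at most two in $Z$ joins a
vertex of $e$ to a vertex of $\bar e$. Suppose that each lies in a facet over $F$
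that is not in $Z$. Then $S$ can be modified to contain $Z$ with $e$ and $\bar e$
identified. Every edge of $Z$ that lay in a facet outside $Z$ still lies in such
a facet with the same image. The star of each vertex of $Z$ outside
$e\cup\bar e$ keeps its image.
\end{lemma}
\begin{proof}
Write $e=uv$ and $\bar e=\bar u\bar v$, with colors $a,b$ in this order.
Subdivide the given facet $uv\kappa$. This produces two facets $uv\kappa'$ and
$u'v\kappa'$, and the star of $u'$ lies over $F$. Do the same at $\bar e$. Adding
these four facets to $Z$ gives a complex $Z_0$ that collapses to $Z$.

Isolate $Z_0$, and apply Lemma~\ref{lem:regions} to the facets disjoint from it.
By (I3), some gallery over $F$ joins a facet containing $u'$ to one containing
$\bar u'$, using no facet or ridge of $Z_0$. Isolate the complex of all faces
other than the facets and crossed ridges of this gallery. The $\{a,b\}$-colored
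edges in its cores yield a simple path
\[ P=u,\,v,\,u',\dots,\bar u',\,\bar v,\,\bar u \]
whose vertices from $u'$ to $\bar u'$ are outside $Z$ and have their stars over
$F$.

Isolate $Z_0\cup P$. Let $p$ be one of the vertices from $u'$ to $\bar u'$. Since
$\lk(p)$ is gallery-connected, the two neighbors of $p$ on $P$ are joined by a
sequence of distinct vertices of their color, in which consecutive vertices are
opposite across a ridge containing $p$. By (I1) the intermediate vertices are
outside $Z_0\cup P$, and by (I2) they are different for different $p$.

We obtain edges $e=e_0,e_1,\dots,e_k=\bar e$ and axes $\kappa_i$ disjoint from
$Z$, such that $e_{i-1}\kappa_i$ and $e_i\kappa_i$ are adjacent facets over $F$.
The vertex of $e_i\setminus e_{i-1}$ occurs in no earlier edge. An axis has at
least two vertices, so repeated subdivision produces inside it arbitrarily many
disjoint axes with the same link. We may thus assume that the $\kappa_i$ are
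pairwise disjoint, and that each is a proper piece of a subdivided axis. Let
$Z_1$ be $Z$ together with these $2k$ facets, and isolate $Z_1$.

For $i=1,\dots,k$, fold the two vertices in which $e_{i-1}$ and $e_i$ differ. By
(I2), no vertex outside $Z_1$ is adjacent to both. By (I1), their other common
neighbors can be read off $Z_1$ and the previous identifications. By the
hypothesis on paths, they are exactly the vertices of the ridge
$(e_{i-1}\cap e_i)\kappa_i$. So each fold is allowed. Only the $2k$ chosen facets
are removed, and $e$ still spans a facet over $F$ with another piece of the first
subdivided axis. The remaining assertions follow.
\end{proof}

\section{Making every vertex rich}\label{sec:rich}

\subsection{A supply of rich vertices}

\begin{definition}
An \emph{engine} is a bipartite subgraph $G$ of $S$ without $4$-cycles, with a
linear order on the edges at each vertex, satisfying the conditions below. Its
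two sides are called \emph{fixed} and \emph{moving}, and its edges are
\emph{cables}.
\begin{enumerate}
\item[(E1)] Two consecutive cables at a vertex span a triangle of $S$, a
\emph{junction}. In a facet containing a cable, the vertices of $G$ form either
that cable or a junction.
\item[(E2)] If a non-empty face disjoint from $G$ lies in the links of two cables
at one vertex, then these cables span a junction, and the face lies in its link.
\item[(E3)] For $z\in G$, every facet of $N$ containing $f(z)$ is the image of a
facet containing a cable at $z$.
\end{enumerate}
\end{definition}

Write a facet containing a cable as $\alpha\beta\lambda$, where $\alpha$ and
$\beta$ are its fixed and moving vertices. To \emph{twin} $G$, create a copy $z'$
of each vertex of $G$, its \emph{twin}, and replace each such facet by
\[ \alpha\beta'\lambda,\qquad \alpha'\beta'\lambda,\qquad \alpha'\beta\lambda. \]

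\begin{lemma}\label{lem:twin}
Twinning is a sequence of moves. All twins are rich, and rich vertices stay rich.
\end{lemma}
\begin{proof}
The claims on richness follow from (E3) and the formula. For the first claim,
subdivide all cables in some order, writing $z^e$ for the copy of $z$ in $e$.
Consider a junction $t$ with consecutive cables $e=zx$ and $g=zy$. Suppose that
$e$ was subdivided first; the other case is symmetric. Then $t$ is cut into
\[ zx^ey^g,\qquad x^ey^gz^g,\qquad x^eyz^g,\qquad x^eyz^e,\qquad z^exy. \]
We fold $z^e$ with $z^g$ along the ball $B=x^ey*\lk(t)$. This removes the third
and fourth triangles. Doing so at every junction, following the order at each
vertex, gives the required facets.

It remains to check that the two stars meet only in $B$, when $z^e$ has already
been merged with the copies from earlier cables at $z$. Let $\tau$ be a common
face. Its vertices other than those of $G$ and their copies form a face in the
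links of $g$ and of an earlier cable. By (E2), this face is in $\lk(t)$.

Any other vertex of $\tau$ is a vertex $w$ of $G$ or a copy of one. Before
subdivision, $w$ shared a facet with $g$, and a facet with an earlier cable at
$z$. By (E1) and the absence of $4$-cycles, $w$ is $x$ or $y$, and one of these
two facets contains $t$. In the list above, the only neighbor of $z^g$ coming
from $x$ is $x^e$, and the only neighbor of $z^e$ coming from $y$ is $y$. Hence
$\tau\in B$.
\end{proof}

The next lemma provides the abstract pattern of an engine.

\begin{lemma}\label{lem:pattern}
There is a finite bipartite graph $G$ of girth at least $8$, with a linear order
on the edges at each vertex, a map $\phi$ from each side onto the vertices of
$N$, and a facet $F_e$ of $N$ for each edge $e$, such that:
\begin{enumerate}
\item for consecutive edges $zx,zy$, the facets $F_{zx},F_{zy}$ are equal or
adjacent, and $\phi(z),\phi(x),\phi(y)$ are distinct vertices of both;
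\item if $\phi(z)$ and $q$ are distinct vertices of a facet $F$, then some edge
$zx$ has $F_{zx}=F$ and $\phi(x)=q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a vertex $p$ of $N$, consider the pairs $(F,q)$ where $p,q$ are distinct
vertices of the facet $F$. Join $(F,q)$ to $(F',q')$ when $F,F'$ are equal or
adjacent and $q,q'$ are distinct vertices of $F\cap F'$. This graph is connected,
since the star of $p$ is gallery-connected and ridges have at least three
vertices. Take a walk visiting every pair.

The pairs with a given $F$ form a clique of size $n\geq3$. By inserting a closed
walk in it, we can add one visit to each of its nodes, or two to a chosen node
and one to each of the others. So for some $m$, independent of $p$, there is a
walk visiting every pair exactly $m$ times.

Take two copies of the vertex set of $N$. For every $F$ and distinct $p,q\in F$,
join the first copy of $p$ to the second copy of $q$ by $m$ edges labeled $F$.
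Order the edges at each vertex along its walk. Since free groups are residually
finite, this multigraph has a finite cover of girth at least $8$.
\end{proof}

\subsection{Machines}

We attach $n$ engines to one vertex, whose star will be able to travel.

\begin{definition}
Let $F$ be a facet of $N$ and $b$ a color. A \emph{machine} of type $(F,b)$ has a
$b$-colored vertex $h$, its \emph{hub}, and a ridge $\rho$ without color $b$, its
\emph{front}, with $h\rho$ over $F$. For each $x\in\rho$ it has another vertex
$x'$ with the same image, a \emph{slot}. The facets of $h*O(\rho,\rho')$ other
than $h\rho'$ belong to $S$, and form its \emph{bubble}. For each slot $x'$ it
has an engine in which $hx'$ is a cable and $h$ is fixed. Its \emph{body} is
generated by the facets containing $h$ or a cable of one of these engines. We
require:
\begin{enumerate}
\item[(M1)] Two engines have only $h$ in common, and the engine of $x'$ meets the
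bubble only in $hx'$.
\item[(M2)] A facet of the body containing a front vertex is in the bubble.
\item[(M3)] A facet of the body containing a moving vertex of an engine contains
a cable of that engine. If a facet contains cables of two engines, all its cables
contain $h$.
\end{enumerate}
\end{definition}

After twinning one of the engines, we replace its moving vertices by their twins.
By (M3), the new body is the old one with these vertices renamed: of the three
new facets, only $\alpha\beta'\lambda$ belongs to it. All the conditions (E) and
(M) concern only the body. So we again have a machine, with the same hub and front
and one new slot. A \emph{back vertex} is a vertex of a body outside its bubble,
or a twin of a back vertex. It keeps this name when it leaves the body. Every
cable contains a hub or a back vertex.

Machines will run one after another. Number them, and let machine $j$ have type
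$(F_j,b_j)$. The following notions describe where it can go.
\begin{itemize}
\item A face is \emph{free} for $j$ if every facet containing it lies over $F_j$,
and contains no back vertex and no hub of a later machine.
\item A \emph{track axis} is a free axis containing no hub and no vertex of color
$b_j$. A \emph{track} is a sequence of track axes in which the union of any two
consecutive terms is a ridge.
\item An axis is \emph{reachable} if it ends a track whose first term lies in the
front.
\item A \emph{witness} for a vertex $w$ of color $b_j$ is a facet containing $w$,
all of whose axes avoiding $w$ are reachable.
\end{itemize}
If $i\geq j$ and $F_i=F_j$, a face free for $j$ is free for $i$.

\begin{lemma}\label{lem:install}
One can modify $S$ so that it contains a machine of each type, with pairwise
disjoint bodies, and:
\begin{enumerate}
\item[(R1)] no poor vertex is a back vertex or is adjacent to one;
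\item[(R2)] every poor vertex has a witness for some machine.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The pieces.} For each slot of each intended machine of type $(F,b)$, take a
copy of the graph of Lemma~\ref{lem:pattern}. Choose in it an edge labeled $F$ to
serve as the cable from the hub to the slot. We first put disjoint copies of all
junctions and bubbles into $S$. By Lemma~\ref{lem:regions} we may assume that $f$
is onto.

For a junction with cables $e,g$, take a sphere $O(\sigma,\sigma')$, map $\sigma$
to $F_e$ and $\sigma'$ to $F_g$, and graft it using $\sigma$. A triangle of
$\sigma'$ has the required image, and lies in facets over both $F_e$ and $F_g$.
For a bubble, take the sphere $\{h,v\}*O(\rho,\rho')$ over $F$, subdivide
$v\rho'$, and graft it using the resulting inner facet. Let $Z$ be the union of
the triangles and bubbles. Each copy of a cable $e$ lies in a facet over $F_e$
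outside $Z$. The star of each front vertex lies over the facet $F$ of its
machine, and all later modifications in this proof preserve that fact.

\emph{Assembly.} Identify the copies of each cable, one pair at a time, by
Lemma~\ref{lem:join}. At every stage $Z$ collapses to a graph: each junction has
an edge lying in no other piece, and each bubble collapses to its cables.

To check the hypothesis on paths, note that two pieces share a vertex only
through a chain of identified cables at that vertex. A path of length at most two
between unidentified copies of a cable would thus give a cycle in the incidence
graph of pieces and cables, using only cables at three or fewer vertices. No
cycle passes through a bubble, as each engine is attached to it once. Within an
engine, the cables at three vertices form a forest, by the bound on the girth.
The cycle would then use junctions at a single vertex, which is impossible
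because the cables there are linearly ordered.

Now isolate $Z$. Conditions (E1), (E2), (M2) and (M3), and the disjointness of
the bodies, follow from (I1) and (I2). For (E2), note that a vertex of $Z$
outside an engine can lie in the link of only one of its cables, the one in the
bubble. For (M2), note that an edge from the hub to the front is interior to the
bubble. Conditions (E3) and (M1) hold by construction.

Let $W$ be the union of the bodies. The facets disjoint from $Z$ are ample, and
dropping vertices joins every facet outside $W$ to them without entering $W$. So
the facets outside $W$ are ample, and they contain all vertices outside $Z$.
Isolate $W$. Call a facet \emph{clean} if it has no back vertex, hub or slot. The
clean facets are ample by (I3) and (I4). They contain all vertices outside $W$.
They also contain the fronts, since the facet across a front from its hub is
clean by (I1) and (M2).

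\emph{Condition (R1).} Any vertex $z$ of a facet $\sigma$ can be made rich as
follows. As $\lk(f(z))$ is gallery-connected, a connected sum of boundaries of
cross-polytopes gives a chromatic $(n-1)$-sphere $\Lambda$ mapping onto it.
Subdivide $\sigma$, and take the connected sum with the suspension
$\{z,\hat z\}*\Lambda$ along $z(\sigma\setminus z)'$. The new facets avoiding $z$
are gallery-connected. They contain all new vertices and the ridge
$\sigma\setminus z$.

Engine vertices are already rich. Every other back vertex lies, by (I3), in a
facet having no other vertex in $W$. Make it rich there. The clean facets are
still ample, and contain all poor vertices. Next, make each poor neighbor of a
back vertex rich, using a clean facet. This creates no new neighbors of back
vertices, so (R1) holds.

\emph{Condition (R2).} Apply Lemma~\ref{lem:regions} to the clean facets. Then
isolate the complex $Y$ generated by the facets that are not clean and by the
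faces lying in two facets with different images. Both operations preserve the
machines and (R1). A vertex outside $Y$ has a clean star, lying over one facet of
$N$.

Consider a machine of type $(F,b)$. The cores of the clean facets over $F$ form a
gallery-connected set, all of whose faces are free. The axes of the front are
free too, since by (I1) for $W$ no front vertex is adjacent to a back vertex or
to another hub. Start from the facet across the front, and drop the front
vertices one at a time. This gives a gallery to a core, all of whose axes are
free. Adjacent facets share an axis without color $b$. Hence every axis without
color $b$ in these cores is reachable. Finally, by (I3), each poor vertex spans a
facet with a ridge of some core facet. That facet is a witness.
\end{proof}

\subsection{Running a machine}

Suppose that machine $j$ is running; the earlier ones are no longer needed. Let
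$\kappa$ be a track axis in its front $c\kappa$. The link of $\kappa$ is a cycle
which passes, in order, through a slot, the hub $h$, the vertex $c$, and two
vertices that we call $v$ and $d$. A \emph{step about $\kappa$} consists of the
following operations.
\begin{enumerate}
\item Twin each engine of the machine, and then twin each again. From now on,
$c'$ and $\kappa'$ denote the slots at this moment. For $y\in\kappa$, let
$\kappa^y$ be $\kappa$ with $y$ replaced by $y'$.
\item \emph{Flip}: replace
\[ D=\bigl(hc*O(\kappa,\kappa')\bigr)\cup cv\kappa\cup vd\kappa
\quad\text{by}\quad
D'=\bigl(hd*O(\kappa,\kappa')\bigr)\cup(cv*\kappa^+)\cup(vd*\kappa^+). \]
The new front is $d\kappa$.
\item Twin the engine of $c'$. Call $h_1$ the resulting twin of $h$.
\item Optionally, if $v$ is poor and $\kappa$ contains a rich vertex $z$,
\emph{absorb} $v$ as follows. Choose $y\in\kappa\setminus z$. Twin the engines of
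the slots in $\kappa'$, that of $y'$ last, and call $h_2$ the last twin of $h$.
Fold $v$ with $h_2$ along the ridge $d\kappa^y$.
\end{enumerate}

\begin{lemma}\label{lem:step}
If (R1) holds, a step is a sequence of moves and preserves (R1). It creates only
rich vertices, keeps rich vertices rich, and makes $v$ rich if it is absorbed.
Among the existing ridges with no hub or back vertex, only $c\kappa$ and
$v\kappa$ can disappear. For each $i\geq j$, machine $i$ is still a machine, its
reachable axes remain reachable track axes, and each remaining poor vertex that
had a witness for it still has one. Every $\kappa^y$ is reachable for $j$.
\end{lemma}
\begin{proof}
\emph{The operations are moves.} As $\kappa$ is free, $v$ and $d$ have the images
of $h$ and $c$, and are neither back vertices nor later hubs. The facets
$cv\kappa$ and $vd\kappa$ contain no cable, so twinning leaves them alone. After
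the first round of operation~1, neither $v$ nor $d$ is in the body. Thus $hd$ is
not an edge, and the slots created in the second round are adjacent to neither
$v$ nor $d$.

The complex $D$ is a ball, and $D'$ is the complementary ball in
$\{h,v\}*\{c,d\}*O(\kappa,\kappa')$. Every face of $D'$ outside $D$ contains
$hd$, or $y'v$ or $y'd$ for some $y\in\kappa$, so it is not already in $S$. Hence
the flip is a move. It changes the body only by renaming $c$ to $d$. In
particular, a front never acquires a back vertex or a later hub.

In operation~4, the facet $hd\kappa^y$ is untouched until the last twinning,
which produces $h_2d\kappa^y$. The neighbors of $h_2$ are among the back
vertices, the front vertices other than $y$, the vertex $y'$, and slots created
after the flip. The vertex $v$ is adjacent to none of those slots, and by (R1) to
no back vertex. So the stars of $v$ and $h_2$ meet exactly in $d\kappa^y$, and
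the fold is allowed.

Every vertex involved in the flip or the fold stays in a facet over $F_j$.
Together with Lemma~\ref{lem:twin}, this proves the claims on richness. A poor
vertex can be in the body only as a front vertex, so by (M2) twinning gives it no
back neighbor. Neither does the flip, and the fold gives back neighbors only to
$v$. Thus (R1) persists. No facet containing the hub or a cable of a later
machine is removed or created. Finally, a face removed by twinning contains a
cable. A ridge removed by the flip contains $hc$, or is $c\kappa$ or $v\kappa$.
The fold removes only the ridge $d\kappa^y$, which is new, and its two facets.

\emph{Track axes persist.} Call a twin of the hub or of a slot \emph{fresh} if it
is created after the first round of operation~1. Before the fold,
\begin{equation}\label{eq:fresh}
\text{a face containing a fresh vertex and a vertex of }\kappa\cup\{c,v,d\}
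\text{ is free for }j.
\end{equation}
Indeed, a facet containing such a face comes from the flip or, by (M2), from
twinning a facet of the bubble.

Let $\tau$ be an old track axis for machine $i$. It contains no hub or back
vertex, so it survives. Twinning replaces a facet containing $\tau$ by facets
with the same image, whose new vertices are neither back vertices nor hubs. If
the flip affects the star of $\tau$, then $F_i=F_j$, and the new facets are
acceptable. The fold can enlarge that star only if $v\in\tau$ and
$\tau\setminus v\subseteq d\kappa^y$. Again $F_i=F_j$. As $\tau$ is old and
$n\geq3$, the face $\tau\setminus v$ is a non-empty set of front vertices. By
\eqref{eq:fresh}, $h_2(\tau\setminus v)$ is free. So $\tau$ stays free.

\emph{Tracks persist.} The lost ridges $c\kappa$ and $v\kappa$ can be bypassed.
For each $y\in\kappa$, consider the sequences
\[ c(\kappa\setminus y),\ \ \kappa^y,\ \ c'(\kappa\setminus y),\ \ \kappa
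\qquad\text{and}\qquad
v(\kappa\setminus y),\ \ \kappa^y,\ \ h_1(\kappa\setminus y),\ \ \kappa. \]
The union of two consecutive terms is a ridge after the step. The middle terms
are free by~\eqref{eq:fresh}, since $\kappa\setminus y\neq\emptyset$, and the
fold does not enlarge their stars. They contain no hub. Each sequence uses only
the colors of the ridge it bypasses. If a track for $i$ used that ridge, then
$F_i=F_j$ and we can reroute it through $\kappa$. The first sequence also joins
each track axis of the old front to $\kappa$, which lies in the new front. It
shows as well that $\kappa^y$ is reachable.

\emph{Witnesses persist.} A witness for a poor vertex $w$ has no hub or back
vertex. It therefore survives, unless it is $e\kappa$ with $e=cv$ or $e=vd$. In
that case choose $z\in\kappa\setminus w$, taking the rich vertex of operation~4
if that operation is performed. The facet $e\kappa^z$ contains $w$ and is present
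after the step. Among its axes avoiding $w$, the one without $z'$ belonged to the
old witness. The others are free by~\eqref{eq:fresh}, and the fold does not
enlarge their stars because $z'\notin d\kappa^y$. All these axes lie in one
ridge, so $e\kappa^z$ is a witness.
\end{proof}

\begin{theorem}\label{thm:core}
Let $n\geq3$ and let $N$ be well connected. Every ample chromatic map from a
triangulation of a manifold $X$ to $N$ is homotopic to a surjective bounded map
from a chromatic triangulation of $X$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:install}, and assign each poor vertex to a machine for which
it has a witness. Run the machines in order. By Lemma~\ref{lem:step}, it suffices
to show that the running machine can absorb any poor vertex $w$ assigned to it.

A step about $\kappa$ removes $c$ and $v$ from the cycle $\lk(\kappa)$, and
inserts vertices only on the other side of $h$. Repeating it, we can therefore
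bring any given vertex of this cycle other than $h$ into the position of $c$ or
of $v$, according to its color.

It follows that any reachable axis can be brought into the front, by steps about
other axes. Indeed, take a shortest track $\kappa_0,\dots,\kappa_m$ from the
front to that axis, with $m\geq1$. Step about $\kappa_0$ until the front is
$\kappa_0\cup\kappa_1$. By minimality, the later ridges of the track do not
contain $\kappa_0$, so they survive. Conclude by induction on $m$.

The witness of $w$ provides a reachable axis $\kappa$ with $w\in\lk(\kappa)$.
Bring $\kappa$ into the front. The ridge $w\kappa$ survives the steps about other
axes, since $w$ has the color of the hub. Step about $\kappa$ until $v=w$, and
take one more step. Now $w$ lies in the link of a reachable axis $\kappa^y$,
which contains the rich vertex $y'$. Bring this axis into the front, step about
it until $v=w$, and take a step that absorbs $w$.

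At the end every vertex is rich. The map is onto because $N$ is connected.
\end{proof}

\section{Kripke models on manifolds}

\subsection{The representation theorem}

We first make continuous maps chromatic. The argument is a known
one~\cite{HW,GRW}, and we include it in the form needed.

\begin{lemma}\label{lem:approx}
If $N$ is link-connected, every continuous map from a manifold $X$ to $|N|$ is
homotopic to a chromatic map from a chromatic triangulation of $X$.
\end{lemma}
\begin{proof}
We prove a relative statement by induction on $m$. Let the target have dimension
$n\geq m$ and satisfy the condition on links. Let $g$ be a simplicial map from a
compact PL $m$-manifold, injective on each boundary simplex. We claim that after
a homotopy and a retriangulation fixing the boundary, $g$ is injective on every
simplex, and each new simplex contains a new vertex. The lemma follows by
simplicial approximation and by pulling back the colors.

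Call a non-empty simplex \emph{bad} if each of its vertices has the same image as
another of its vertices. Take a bad simplex $\sigma$ of maximal dimension
$p\geq1$. It is interior, and $q=\dim g(\sigma)<p$. By maximality, $g$ maps the
sphere $\lk(\sigma)$ into $\lk(g(\sigma))$, injectively on each simplex. Since
$m-p-1\leq n-q-2$, this map extends to an $(m-p)$-ball $B$. By relative
simplicial approximation~\cite{Zeeman} and induction, we may assume that the
extension is injective on each simplex and that $\partial B$ is full in $B$.
Replace $\sigma*\lk(\sigma)$ by $\partial\sigma*B$. Both map into the star of
$g(\sigma)$, so the homotopy class is unchanged. This removes $\sigma$ and
creates no bad simplex. Repeat until none remains.
\end{proof}

Say that a continuous map between connected polyhedra has \emph{finite index} if
its image on fundamental groups does.

\begin{theorem}\label{thm:maps}
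Let $n\geq3$, let $X$ be a manifold, and let $N$ be a link-connected chromatic
complex. A map $g:X\to|N|$ is homotopic to a bounded map from a chromatic
triangulation of $X$ if and only if it has finite index.
\end{theorem}
\begin{proof}
Let $\widetilde N\to N$ be the connected covering, possibly infinite, that
corresponds to $g_*\pi_1(X)$. If $g$ is homotopic to a bounded map, that map
lifts to a bounded map into $\widetilde N$. With each vertex, the image of the
lift contains all facets at that vertex. So it is all of $\widetilde N$, which is
therefore finite.

Conversely, suppose that $\widetilde N$ is finite. It is link-connected, and the
lift of $g$ is onto on $\pi_1$. By Lemmas~\ref{lem:approx} and~\ref{lem:pi}, the
lift is homotopic to an ample chromatic map. Apply Theorem~\ref{thm:core}, and
compose with the covering map, which is bounded.
\end{proof}

\begin{theorem}[representation]\label{thm:main}
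Let $n\geq3$, and let $M$ be a finite local Kripke model for $n+1$ agents.
\begin{enumerate}
\item[(a)] $M$ is bisimilar to a simplicial model that is a finite union of
manifolds, any two of which meet in at most one vertex.
\item[(b)] Some manifold carries $M$ if and only if $\overline M$ is well
connected.
\item[(c)] A given manifold $X$ carries $M$ if and only if $M$ is bisimilar to a
link-connected simplicial model $N$ admitting a map $X\to|N|$ of finite index. If
$\overline M$ is link-connected, this holds if and only if there is a map
$X\to|\overline M|$ of finite index.
\end{enumerate}
\end{theorem}
\begin{proof}
(c) Sufficiency follows from Theorem~\ref{thm:maps}. If a model $S$ on $X$ is
bisimilar to $M$, we can take $N=S$. If moreover $\overline M$ is link-connected,
the bounded map $S\to\overline M$ has finite index by the same theorem.

(b) A manifold is well connected, and a surjective bounded map passes this
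property to its image. Conversely, suppose that $\overline M$ is well connected.
By Theorem~\ref{thm:core}, we only need an ample map from some manifold. Start
with a chromatic sphere over one facet $F$, and choose closed galleries at $F$
generating $\pi(\overline M)$. For each, graft a chain of spheres along it, as in
Lemma~\ref{lem:regions}. By repeated subdivision, choose a facet over $F$ at each
end of each chain, all these facets being at mutual distance at least three in
the $1$-skeleton. Remove the two facets of each chain and identify their
boundaries by color. Each identification adds a handle, through which passes a
closed gallery representing the chosen generator.

(a) Split each vertex of $\overline M$ into one copy for each gallery component
of its star. Adjacent facets remain adjacent, so each connected component of the
result is well connected. By the proof of (b), it is the image of a manifold
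$S_i$ under a bounded map. Form a bipartite multigraph whose nodes are the $S_i$
and the vertices $x$ of $\overline M$, with an edge from $S_i$ to $x$ for each
vertex of $S_i$ over $x$. Take a finite cover of girth at least six. Use one copy
of $S_i$ for each lift of its node, and identify the vertices whose edges end at
the same lift of $x$. Each copy is embedded, and two copies share at most one
vertex. Each resulting vertex over $x$ lies in facets covering every gallery
component of the star of $x$. So the map to $\overline M$ is bounded and
surjective.
\end{proof}

\subsection{Applications}

\paragraph{Comparing manifolds.}
Theorem~\ref{thm:main} tells us how much of a manifold is reflected in the models
it carries.

\begin{corollary}
Let $X,Y$ be manifolds of dimension $n\geq3$. Then $X$ carries every model that
$Y$ carries if and only if there is a map $X\to Y$ of finite index.
\end{corollary}
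\begin{proof}
Every model on $Y$ is link-connected, so the condition is sufficient. For
necessity, label the vertices of a chromatic triangulation of $Y$ by distinct
atoms. This model is minimal, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

For instance, all $n$-manifolds with finite fundamental group carry the same
models, whatever their homology. The manifold $S^1\times S^{n-1}$ carries
strictly more, and the $n$-torus strictly more again.

\paragraph{Wait-free protocols.}
After $r$ rounds of immediate snapshot, the model $\mathcal I_q[\mathcal{IS}^r]$
is a chromatic subdivision of the input model~\cite{HKR}. Its higher connectivity
is what rules out set agreement. That connectivity cannot be recovered from its
bisimulation class.

\begin{corollary}
Let $n\geq3$. A link-connected simplicial model with finite fundamental group is
carried by every compact pure $n$-dimensional polyhedron. This applies to
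$\mathcal I_q[\mathcal{IS}^r]$ for all $q\geq1$ and $r\geq0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:maps} gives a bounded map from a sphere $\Sigma$ onto the model.
Remove a facet from $\Sigma$, say over $F$. Color a barycentric subdivision of
the polyhedron by dimension, map it onto $F$, and replace each facet by a copy of
the remaining ball. The PL type is unchanged. Every vertex is rich, because the
ball still contains a facet over $F$ at each of its boundary vertices; we now
check that the removed facet can be chosen with this property.

In the proof of Theorem~\ref{thm:core}, finish by twinning one engine of the last
machine. Choose a facet $hx\lambda$ of its bubble containing the slot $x$ of that
engine. It is replaced by $hx'\lambda$, $h'x'\lambda$ and $h'x\lambda$, which
have the same image. Every vertex of the middle facet lies in one of the other
two, so we remove the middle one.

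Finally, $\mathcal I_q$ is link-connected and simply connected, and subdivision
preserves both properties.
\end{proof}

\paragraph{Three agents and distributed knowledge.}
Distributed knowledge of a group quantifies over the facets that share a face
with the colors of that group. The corresponding bisimulations require the back
condition for such faces, and not only for vertices~\cite{survey}. Counting faces
limits what can be achieved.

\begin{proposition}\label{prop:limit}
Let $n\geq2$ and $k=\lfloor(n+1)/2\rfloor$. No chromatic map from a triangulated
$n$-sphere to $\mathcal I_5$ sends the star of every face with $k$ vertices onto
the star of its image.
\end{proposition}
\begin{proof}
Put $m=n+1$. Let the sphere have $s$ facets, and $t$ faces with $k$ vertices. Its
$h$-vector is non-negative and satisfies $h_i=h_{m-i}$~\cite{Stanley}. Hence
\[ s=\sum_{i=0}^{m}h_i\leq 2\sum_{i=0}^{k}\binom{m-i}{k-i}h_i=2t. \]
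If such a map existed, every face with $k$ vertices would lie in at least
$5^{m-k}$ facets. Then $5^{m-k}t\leq\binom mk s\leq2^mt$, which is false since
$m-k\geq m/2$.
\end{proof}

For $n=2$ we have $k=1$. So the $2$-sphere does not carry $\mathcal I_5$,
although this model is minimal, link-connected and simply connected. Thus
Theorem~\ref{thm:main}(c) needs at least four agents. For every $n\geq3$, it
fails for bisimulations preserving the distributed knowledge of $k$ agents.

\section{Conclusions}

For finite local models with at least four agents, the correspondence between
Kripke models and complexes can be refined, up to bisimulation, to a
representation by manifolds meeting at vertices. For link-connected minimal
models, the fundamental group gives the only obstruction to using a prescribed
manifold, in the form of the existence of a map of finite index.

Several questions remain. We have not characterized the models carried by a given
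surface, and we give no bound on the size of our triangulations. With four or
five agents, Proposition~\ref{prop:limit} shows that the criterion does not
extend even to the distributed knowledge of pairs. With more agents, it leaves
open the groups of size $k$ for $2\leq k\leq(n-1)/2$. Our construction does not
settle this range, since the flip creates edges whose stars lie over a single
facet.

\end{document}
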